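\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\K}{\mathbf K}
\newcommand{\Kt}{\widetilde{\mathbf K}}
\newcommand{\Lap}{\mathbf L}
\newcommand{\I}{\mathbf I}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\Gau}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The graph Laplacian of kernel low-rank recovery:\\ spectral convergence from noisy points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel low-rank algorithms denoise a point cloud using a graph Laplacian with weights $-\K\odot(\K+\gamma\I)^{-1/2}$, where $\K$ is a Gaussian kernel matrix. We prove that its low eigenvalues, suitably scaled, and its eigenvectors converge to those of a weighted Laplace--Beltrami operator of the underlying surface. We assume $N$ independent samples from a continuous positive density on a smooth, closed, connected $d$-dimensional surface in fixed ambient dimension, and a kernel width $h\to0$ with $Nh^d/\log N\to\infty$. The result holds down to $\gamma=0$, extends to Schatten penalties, and allows Gaussian noise of standard deviation $\rho h$ for $\rho$ in an explicit range. For some scalings of $h$, this range includes noise levels at which the low spectra of the combinatorial, random walk, diffusion map and doubly stochastic Laplacians of the same kernel matrix all collapse. The proof rests on comparison principles and a Bernstein inequality for bandlimited signals, which hold on every point cloud.
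\end{abstract}

\section{Introduction}
Graph Laplacians are the usual tool for smoothing data that lie near an unknown surface. Their weights are normally chosen by hand, as a decreasing function of distance. Poddar and Jacob \cite{PJ} found a Laplacian that is instead dictated by a recovery problem. Points on a bandlimited surface have a low-rank feature matrix, and reweighted minimization of its nuclear norm leads to repeated smoothing with the weights $-\K\odot(\K+\gamma\I)^{-1/2}$. In their experiments, the resulting eigenvectors followed a noisy curve better than those of a Gaussian graph. The construction was later used in dynamic MRI \cite{storm}. To our knowledge, it has not been determined which continuous operator, if any, this matrix approximates. Its weights need not be positive, each depends on all the points, and they involve a negative power of a nearly singular matrix.

We identify the limit. For samples from a continuous positive density $p$ on a smooth, closed, connected surface, and a kernel width that shrinks slowly enough, it is a multiple of $-p^{-1}\operatorname{div}(\sqrt p\,\nabla\,\cdot)$. The limit is unchanged by Gaussian noise comparable to the kernel width, up to an explicit level (Theorem \ref{main}). In part of this range, the standard Laplacians of the same kernel matrix acquire arbitrarily many spurious eigenvalues near zero (Theorem \ref{collapse}). When the noise and the regularization parameter are small, the same limit holds for the Laplacian computed at a global minimizer of the denoising criterion (Proposition \ref{denoised}).

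Three deterministic facts replace the positivity of the weights. The energy of a signal can only decrease when points are deleted. It dominates the energy of an ordinary graph in which sparse regions are boosted. Finally, the energy of a complex exponential is bounded in terms of its frequency and the nuclear norm, however ill-conditioned $\K$ may be. The last fact allows us to remove the regularization $\gamma$.

The reweighted kernel algorithm goes back to Ongie et al.\ \cite{ongie}, and the sampling theory of \cite{PJ} was extended in \cite{ZJ}. For nonnegative weights, convergence of graph Laplacians is well understood \cite{CL,BIK,GTS,GGHS,BP}; we borrow the variational scheme and the interpolation idea from \cite{BIK,GTS}. Spurious localized eigenvectors were studied in \cite{vLBB}, and corrections for high-dimensional noise in \cite{EKW,LCK}. The commutator form used below is of the type introduced by Wigner and Yanase \cite{WY}, and its positivity is a relative of Fiedler's inequality $\K\odot\K^{-1}\succeq\I$ \cite{fiedler}. Small-width limits of kernel trace functionals appear in \cite{bach}. Our treatment of outliers uses the path method for Poincar\'e inequalities \cite{DS}.

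\section{Signed Laplacians \& bandlimited signals}
For points $y_1,\dots,y_N\in\R^n$, let $\K_{ij}=\exp(-|y_i-y_j|^2/2h^2)$. This is the Gram matrix of the feature matrix $\Phi(\mathbf Y)$, so $\|\Phi(\mathbf Y)\|_*=\tr\K^{1/2}$. The denoiser of \cite{PJ} is
\begin{equation}\label{opt}
\mathbf X^*\in\arg\min_{\mathbf X}\ \|\mathbf X-\mathbf Y\|_F^2+\lambda\|\Phi(\mathbf X)\|_* .
\end{equation}
Fix $0<s<1$. The Laplacian associated with the Schatten penalty $\tr\K^s$ is
\begin{equation}\label{lap}
\Lap=\diag(\mathbf W\mathbf 1)-\mathbf W,\qquad \mathbf W=-h^{-2}\,\K\odot(\K+\gamma\I)^{s-1},
\end{equation}
where $\odot$ is the entrywise product. The case $s=1/2$ is the matrix of \cite{PJ}. Throughout, $0\le\gamma\le1$, and $\gamma=0$ is allowed when the points are distinct.

\subsection{Positivity: comparison with ordinary graphs}
Let $(t_a,\psi_a)$ be real orthonormal eigenpairs of $\K$. For a signal $f\in\mathbb C^N$, put $\mathbf F=\diag(f)$ and $F_{ab}=\psi_a^T\mathbf F\psi_b$. Computing the inner product of the commutators $[\mathbf F,\K]$ and $[\mathbf F,w(\K)]$ in the standard basis and in the eigenbasis gives, for smooth $w$,
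\begin{equation}\label{layer}
\frac12\sum_{i,j}\K_{ij}\,w(\K)_{ij}|f_i-f_j|^2
=\frac12\sum_{a,b}|F_{ab}|^2(t_a-t_b)(w(t_a)-w(t_b))
=\int_0^\infty w'(t)J_t(f)\,dt,
\end{equation}
where
\[
J_t(f)=\sum_{a,b:\ t_a\le t<t_b}|F_{ab}|^2(t_b-t_a)
\]
is a nonnegative quadratic form. The increasing function $w(t)=-(t+\gamma)^{s-1}$ gives $h^2f^*\Lap f$. Hence $\Lap\succeq0$, whatever the signs of its weights.

\begin{prop}\label{compare}
The following hold for every point cloud and every signal $f$.

(i) If $\Lap_S$ is built from a subset $S$ of the points, then $f^*\Lap f\ge f_S^*\Lap_Sf_S$.

(ii) If $v$ is a positive vector and $D_i\ge\gamma+(\K v)_i/v_i$ for all $i$, then
\[
f^*\Lap f\ge\frac{1-s}{2h^2}\sum_{i,j}\frac{\min(D_i,D_j)^s}{D_iD_j}\,\K_{ij}^2\,|f_i-f_j|^2 .
\]
\end{prop}

\begin{proof}
Let $\mathbf G_\tau=(\K+(\gamma+\tau)\I)^{-1}$ and $\mathbf C=[\mathbf F,\K]$. We have $(\K+\gamma\I)^{s-1}=\frac{\sin\pi s}{\pi}\int_0^\infty\tau^{s-1}\mathbf G_\tau\,d\tau$ and $[\mathbf F,\mathbf G_\tau]=-\mathbf G_\tau\mathbf C\mathbf G_\tau$. Therefore
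\[
2h^2f^*\Lap f=\frac{\sin\pi s}{\pi}\int_0^\infty\tau^{s-1}\tr(\mathbf C^*\mathbf G_\tau\mathbf C\mathbf G_\tau)\,d\tau .
\]
The trace does not increase if $\mathbf G_\tau$ is replaced by a smaller positive semidefinite matrix. The Schur complement formula gives $\mathbf G_\tau\succeq(\K_S+(\gamma+\tau)\I)^{-1}\oplus0$, which proves (i).

The inequality $2|f_if_j|\le|f_i|^2v_j/v_i+|f_j|^2v_i/v_j$ gives $\K\preceq\diag((\K v)_i/v_i)$. Thus $\mathbf G_\tau\succeq\diag((D_i+\tau)^{-1})$. After integration, the coefficient of $|\mathbf C_{ij}|^2=\K_{ij}^2|f_i-f_j|^2$ is, for $D_j<D_i$,
\[
\frac{D_j^{s-1}-D_i^{s-1}}{D_i-D_j}\ge(1-s)\frac{D_j^{s-1}}{D_i},
\]
because $1-r^{1-s}\ge(1-s)(1-r)$ on $[0,1]$. The case $D_i=D_j$ follows by continuity.
\end{proof}

\subsection{Bandlimited signals: a Bernstein inequality}
An upper bound is more delicate, since $\|\Lap\|$ can be arbitrarily large when $\gamma=0$. We show that the sampled exponentials $E_\xi=(e^{\mathrm i\xi\cdot y_i})_{i\le N}$ are unaffected by this.

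\begin{prop}\label{bernstein}
For every point cloud, every $\xi\in\R^n$ and every $0<r<1$,
\begin{equation}\label{bern}
(1-r)\int_0^\infty t^{r-2}J_t(E_\xi)\,dt\le\Big(e^{h^2|\xi|^2(1-r)/r}-1\Big)\tr\K^r .
\end{equation}
In particular, for $s=1/2$ we have $E_\xi^*\Lap E_\xi\le h^{-2}(e^{h^2|\xi|^2}-1)\|\Phi(\mathbf Y)\|_*$.
\end{prop}

\begin{proof}
Suppose first that the points are distinct. Write $\K=\int E_\omega E_\omega^*\,g(\omega)\,d\omega$ with $g(\omega)\propto e^{-h^2|\omega|^2/2}$, and let $\mathbf U=\diag(E_\xi)$. The matrices $\K_+=\mathbf U\K\mathbf U^*$ and $\K_-=\mathbf U^*\K\mathbf U$ have the same representation with $g(\omega\mp\xi)$ in place of $g(\omega)$. Since $g(\omega)^2=e^{h^2|\xi|^2}g(\omega-\xi)g(\omega+\xi)$, the Cauchy--Schwarz inequality gives
\[
|u^*\K v|^2\le e^{h^2|\xi|^2}(u^*\K_+u)(v^*\K_-v).
\]
Optimizing over $u$ yields $\K\K_+^{-1}\K\preceq e^{h^2|\xi|^2}\K_-$. The matrix $P_{ab}=|\psi_a^T\mathbf U\psi_b|^2$ is symmetric and doubly stochastic, and testing on $\psi_b$ gives
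\begin{equation}\label{sumrule}
t_b^2\sum_aP_{ab}\,t_a^{-1}\le e^{h^2|\xi|^2}\sum_aP_{ab}\,t_a .
\end{equation}
Set $\Psi(\theta)=\sum_{a,b}P_{ab}\,t_a^\theta t_b^{r-\theta}$. Multiplying \eqref{sumrule} by $t_b^{r-1}$ and summing over $b$ shows that $\Psi(1+r)\le e^{h^2|\xi|^2}\Psi(1)$. Since $\log\Psi$ is convex,
\[
\frac{\log\Psi(1)-\log\Psi(r)}{1-r}\le\frac{\log\Psi(1+r)-\log\Psi(1)}{r}\le\frac{h^2|\xi|^2}{r}.
\]
Now $\Psi(r)=\tr\K^r$, and by \eqref{layer} the left side of \eqref{bern} is $\Psi(1)-\Psi(r)$. This proves \eqref{bern} for distinct points. In general, replace $t^{r-2}$ by the smaller $(t+\varepsilon)^{r-2}$. By \eqref{layer} the integral is then continuous in the points, so the bound persists, and we let $\varepsilon\to0$.
\end{proof}

The trace in \eqref{bern} is controlled by counting points.

\begin{prop}\label{trace}
Tile $\R^n$ by cubes $Q$ of side $h$, and let $N_Q$ be the number of points in $Q$. Then $\tr\K^r\le C_{n,r}\sum_QN_Q^r$ for $0<r<1$.
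\end{prop}

\begin{proof}
Use the features $\phi_a(y)=e^{-|y|^2/2h^2}(y/h)^a/\sqrt{a!}$, indexed by multi-indices $a$. The nonzero eigenvalues of $\K$ are those of $\Sigma=\sum_i\phi(y_i)\phi(y_i)^T$. Rotfel'd's inequality, $\tr(A+B)^r\le\tr A^r+\tr B^r$ for $A,B\succeq0$ \cite{bhatia}, reduces the claim to one cube, which we translate to $[0,h]^n$. By concavity, $\tr\Sigma^r\le\sum_a(\Sigma_{aa})^r\le N_Q^r\sum_a(a!)^{-r}$.
\end{proof}

\subsection{Recovery of the surface Laplacian: sampling conditions}\label{model}
Let $M\subset\R^n$ be a compact, connected $C^\infty$ submanifold without boundary, of dimension $1\le d<n$. A compact component of a regular zero set of a real bandlimited function is an example. Let $\mu=p\,d\mathrm{vol}$ be a probability measure on $M$, with $p$ continuous and positive. We observe
\[
y_i=x_i+\sigma z_i+e_i,\qquad i=1,\dots,N .
\]
The $x_i\sim\mu$ and $z_i\sim\Gau$ are all independent, where $\Gau$ is the standard Gaussian law on $\R^n$. The errors $e_i$ may depend on the data in any way, provided that $\max_i|e_i|/h\to0$ in probability. The parameters $h,\sigma,\gamma$ depend on $N$. With $m=Nh^d$, we assume
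\begin{equation}\label{scaling}
h\to0,\qquad \frac m{\log N}\to\infty,\qquad\frac{\log m}{\log N}\to\alpha\in[0,1],\qquad\frac\sigma h\to\rho\in[0,\infty).
\end{equation}
The limit operator is
\[
\mathcal L v=-p^{-1}\operatorname{div}(q\nabla v),\qquad q=p^s\Big/\int_Mp^s,
\]
defined on $L^2(\mu)$ by the form $\int_Mq|\nabla v|^2$ with domain $H^1(M)$. Its eigenvalues are $0=\theta_1<\theta_2\le\cdots$, and its eigenfunctions are continuous by De Giorgi--Nash regularity. We write $\|f\|_N^2=N^{-1}\sum_i|f_i|^2$, and $v(\mathbf x)$ for the signal $(v(x_i))_i$.

\begin{thm}\label{main}
In this model, suppose that
\begin{equation}\label{threshold}
2\rho^2(1-\sqrt\alpha)^2<(1-s)\alpha+\frac{2(1-\alpha)}d .
\end{equation}
Then for every fixed $k$, the $k$th smallest eigenvalue of
\[
\widehat\Lap=\frac{2s}{1-s}\,\frac{N}{\tr\K^s}\,\Lap
\]
converges in probability to $\theta_k$. If $f$ is a corresponding eigenvector with $\|f\|_N=1$, then $\inf_v\|f-v(\mathbf x)\|_N\to0$ in probability, where $v$ ranges over the unit eigenfunctions of $\mathcal L$ with eigenvalue $\theta_k$.
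\end{thm}

For the nuclear norm, $\widehat\Lap=2N\Lap/\|\Phi(\mathbf Y)\|_*$, so the scaling requires no knowledge of $d$, $p$ or $\sigma$. For uniform sampling, $\mathcal L$ is the Laplace--Beltrami operator itself. Condition \eqref{threshold} always holds when $\rho=0$. It holds for every $\rho$ when $h=N^{-o(1)}$.

We prove the theorem in the rest of this section. Distances on $M$ are geodesic; they are comparable to Euclidean distances. Partition $M$ into \emph{patches} $B$, the Voronoi cells of a maximal $h/2$-separated set $\{x_B\}$. Each has diameter at most $h$, and $\mu(B)\asymp h^d$. For $\zeta\in\mathbb Z^n$, the \emph{cell} $(B,\zeta)$ consists of the indices $i$ with $x_i\in B$ and $z_i\in\zeta+[-\frac12,\frac12)^n$. Let $N_{B,\zeta}$ be its size.

It suffices to show that every subsequence has a further subsequence on which the conclusions hold almost surely. We may therefore argue deterministically under the following conditions.
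\begin{itemize}
\item[(S1)] We have $\max|e_i|=o(h)$, $\max|z_i|\le(1+o(1))\sqrt{2\log N}$ and $N^{-1}\sum e^{|z_i|}\le C$. For each integer $R\ge0$, every ball of radius $h$ in $\R^n$ contains at most $(C\,\Gau\{|z|\ge R\}+o(1))m$ points $y_i$ with $|z_i|\ge R$.
\item[(S2)] Whenever $x^{(N)}\to x$ in $M$, the measures $m^{-1}\sum_j\delta_{((x_j-x^{(N)})/h,\,z_j)}$ converge vaguely to $p(x)\,\mathrm{Leb}_{T_xM}\otimes\Gau$. For every sequence of patches, $(N\mu(B))^{-1}\sum_{x_j\in B}\delta_{z_j}\to\Gau$ weakly.
\item[(S3)] All cells satisfy $|N_{B,\zeta}-\mathbb EN_{B,\zeta}|\le\frac12\mathbb EN_{B,\zeta}+C\log N$.
\end{itemize}
The bounds on the $z_i$ follow from Gaussian tails and the law of large numbers. The other statements follow from Bernstein's inequality for bounded independent variables, with a union bound over polynomially many balls, cells and net points. Here we use $m/\log N\to\infty$ and the fact that a Euclidean ball of radius $r$ has $\mu$-mass at most $Cr^d$. For (S2), one tests against a countable dense family of Lipschitz functions.

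Put $\Kt=\K/m$. By (S1), its row sums, and hence its eigenvalues, are bounded by a constant $T$. We take $T\ge(2\pi)^{d/2}\max p$. There are at most $Ch^{-d}(1+l)^n$ cubes of side $h$ at distance between $lh$ and $(l+1)h$ from $M$. By (S1), they contain at most $CNe^{-cl}$ points. Proposition \ref{trace} and H\"older's inequality give
\begin{equation}\label{tracebound}
h^d\tr\Kt^r\le C_r\qquad(0<r<1).
\end{equation}
We work with real signals and the energy $\E(f)=h^dm^{-s}f^T\Lap f$. For an integer $R\ge n$, let $I_R=\{i:|z_i|<R\}$. Proposition \ref{compare}(ii), with $v=\mathbf 1$ and $D_i=1+Tm$, gives
\begin{equation}\label{coercive}
\D_R(f):=\frac1{Nmh^2}\sum_{\substack{i,j\in I_R\\ \dist(x_i,x_j)\le h}}(f_i-f_j)^2\le C_R\,\E(f).
\end{equation}

\subsection{Compactness in the presence of outliers}
We first associate a smooth function with the values of a signal on $I_R$.

\begin{prop}\label{smooth}
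Fix $R$ and $\Lambda\ge1$, and let $\ell=\Lambda h$. For large $N$ and every signal $f$, there is $\tilde f\in C^\infty(M)$ with
\[
\int_MH^2+\frac1{N\ell^2}\sum_{i\in I_R}|f_i-\tilde f(x_i)|^2\le C\,\D_R(f),
\qquad
H(x):=\sup_{x'\in M}\frac{|\nabla\tilde f(x')|+\ell|\nabla^2\tilde f(x')|}{(1+\dist(x,x')/\ell)^d}.
\]
The constant $C$ does not depend on $\Lambda$.
\end{prop}

\begin{proof}
At a scale $r$, take a maximal $r$-separated set of centers $c$ and a partition of unity $\chi_c$ supported in the balls $\mathcal B(c,2r)$, with $|\nabla\chi_c|+r|\nabla^2\chi_c|\le C/r$.

First let $r=h/10$ and $f^\circ=\sum_c\chi_cf_c$, where $f_c$ is the mean of $f_i$ over the $i\in I_R$ with $x_i\in\mathcal B(c,2r)$. By (S2), each mean has $\asymp m$ terms. Points in two overlapping balls are within distance $h$. Jensen's inequality and bounded overlap therefore give
\[
\int_M|\nabla f^\circ|^2+\frac1{Nh^2}\sum_{i\in I_R}\ \sup_{\mathcal B(x_i,h/10)}|f_i-f^\circ|^2\le C\,\D_R(f).
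\]
Next let $r=\ell$ and $\tilde f=\sum_c\chi_cf^\circ_c$, where $f_c^\circ$ is the mean of $f^\circ$ on $\mathcal B(c,2\ell)$. Let $g_c^2$ be the mean of $|\nabla f^\circ|^2$ on $\mathcal B(c,5\ell)$. The Poincar\'e inequality on these balls gives $|\nabla\tilde f|+\ell|\nabla^2\tilde f|\le Cg_c$ on $\mathcal B(c,\ell)$, and $\|\tilde f-f^\circ\|_{L^2}\le C\ell\|\nabla f^\circ\|_{L^2}$. Hence $H^2\le C\sum_c(1+\dist(\cdot,c)/\ell)^{-2d}g_c^2$, and $\int H^2\le C\int|\nabla f^\circ|^2$.

Finally, write
\[
f_i-\tilde f(x_i)=(f_i-f^\circ(x))+(f^\circ-\tilde f)(x)+(\tilde f(x)-\tilde f(x_i)).
\]
Average the square over $x\in\mathcal B(x_i,h/10)$ and sum over $i$. Each $x$ lies in $O(m)$ of these balls, and the claim follows.
\end{proof}

On a patch, $H$ varies by a factor of at most $2^d$, and $\tilde f$ oscillates by at most $ChH$. If $\D_R(f)$ is bounded, (S2) therefore gives $\|H(\mathbf x)\|_N\le C$ and, for continuous $v$,
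\begin{equation}\label{quad}
\|(\tilde f-v)(\mathbf x)\|_N=(1+o(1))\|\tilde f-v\|_{L^2(\mu)}+o(1).
\end{equation}
We say that signals $f=f^{(N)}$ \emph{converge} to $f_\infty\in L^2(\mu)$ if $\|f-v(\mathbf x)\|_N\to\|f_\infty-v\|_{L^2(\mu)}$ for all continuous $v$. This notion preserves linear combinations and inner products. The next result rules out low-energy signals that live on the outliers. It is the only step that uses \eqref{threshold}.

\begin{prop}\label{compact}
Assume \eqref{threshold}. If $\E(f)+\|f\|_N^2$ is bounded, then a subsequence of the signals converges to some $f_\infty\in H^1(M)$. Along it, $\tilde f\to f_\infty$ weakly in $H^1(M)$, for every $R$ and $\Lambda$.
\end{prop}

\begin{proof}
For $i$ in the cell $(B,\zeta)$, set $v_i=(1+|\zeta|)^{-n-1}/N_{B,\zeta}$. The points of this cell lie within $Ch$ of $x_B+\sigma\zeta$. For fixed $\zeta$ these centers are $ch$-separated, so $(\K v)_i\le C\sum_\zeta(1+|\zeta|)^{-n-1}\le C$. Apply Proposition \ref{compare}(ii) with $D_i=C/v_i$, and keep only pairs from the same patch. We obtain
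\begin{equation}\label{patch}
\sum_B\mathcal A_B\le Ch^2f^T\Lap f=CNh^2m^{s-1}\E(f),\qquad \mathcal A_B:=\sum_{\zeta,\zeta'}\beta_{\zeta\zeta'}\Delta_{\zeta\zeta'}^2 .
\end{equation}
The sum is over the nonempty cells of $B$, the number $\Delta_{\zeta\zeta'}$ is the root mean square of $f_i-f_j$ over $i\in(B,\zeta)$ and $j\in(B,\zeta')$, and
\[
\beta_{\zeta\zeta'}=\frac{\min(N_{B,\zeta},N_{B,\zeta'})^s}{(1+|\zeta|+|\zeta'|)^{2n+2}}\exp\Big(-\big(\sigma|\zeta-\zeta'|/h+C\big)^2\Big).
\]
Let $\mathcal R_\zeta$ be the least sum of $1/\beta$ along a path of nonempty cells from $\zeta$ to $0$, with $\mathcal R_0=1/\beta_{00}$. The $\Delta$ satisfy the triangle inequality, so $\Delta_{\zeta0}^2\le\mathcal R_\zeta\mathcal A_B$. If $f_B$ is the mean of $f$ on the cell $(B,0)$, it follows that
\begin{equation}\label{resist}
\sum_{x_i\in B}(f_i-f_B)^2\le\mathcal A_B\sum_\zeta N_{B,\zeta}\mathcal R_\zeta .
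\end{equation}

Fix a small $\varepsilon>0$, and call $\zeta$ \emph{inner} if $|\zeta|\le(1-\varepsilon)\sqrt{2\alpha\log N}$. When $\alpha=0$, only $\zeta=0$ is inner. Let $\Gau_\zeta$ be the Gaussian mass of the unit cube centered at $\zeta$. For inner cells $m\Gau_\zeta/\log N\to\infty$ uniformly, so $N_{B,\zeta}\asymp m\Gau_\zeta$ by (S3). Join an inner $\zeta$ to $0$ by unit steps, each decreasing the absolute value of a coordinate. The Gaussian masses increase along this path, so $\mathcal R_\zeta\le C(1+|\zeta|)^{2n+3}(m\Gau_\zeta)^{-s}$. The inner cells thus contribute at most $Cm^{1-s}$ to the last sum in \eqref{resist}.

There are $N^{o(1)}$ other nonempty cells in $B$ by (S1), and each has size at most $N^{2\varepsilon+o(1)}$ by (S3). Each reaches an inner cell in one jump of length at most $(1-(1-\varepsilon)\sqrt\alpha+o(1))\sqrt{2\log N}$. For large $N$, their contribution is therefore at most $N^{2\rho^2(1-\sqrt\alpha)^2+O(\varepsilon)}$. Combining \eqref{patch} and \eqref{resist},
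\[
\frac1N\sum_B\sum_{x_i\in B}(f_i-f_B)^2\le C\Big(h^2+h^2m^{s-1}N^{2\rho^2(1-\sqrt\alpha)^2+O(\varepsilon)}\Big)\E(f).
\]
Since $h^2m^{s-1}=N^{-2(1-\alpha)/d-(1-s)\alpha+o(1)}$, the right side tends to zero for small $\varepsilon$, by \eqref{threshold}.

The cell $(B,0)$ is contained in $I_R$ and holds a fixed fraction of the points of $B$. By \eqref{coercive} and Proposition \ref{smooth}, the signal with values $f_B$ is within $O(\ell)$ of $\tilde f(\mathbf x)$. Hence $\|f-\tilde f(\mathbf x)\|_N\to0$. By \eqref{quad}, $\tilde f$ is bounded in $H^1(M)$. Rellich's theorem and \eqref{quad} give a convergent subsequence of the signals. The same formula shows that $\tilde f$ has the same $L^2$ limit for all $R$ and $\Lambda$.
\end{proof}

\subsection{Polynomial weights}
We next find the limit when the negative power in \eqref{lap} is replaced by a polynomial $w$. We now allow $R=\infty$, so that $I_R$ may be the whole cloud. Let $\Kt_R$ be the restriction of $\Kt$ to $I_R$, and define
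\[
\E^R_w(f,g)=\frac{h^{d-2}}2\sum_{i,j\in I_R}\Kt_{ij}\,w(\Kt_R)_{ij}(f_i-f_j)(g_i-g_j),\qquad\E_w^R(f)=\E_w^R(f,f).
\]
Restrict $\Gau$ to $\{|z|<R\}$, project it onto a subspace of dimension $n-d$, and dilate by $\rho$. The resulting measure $\Gau_R^\perp$ does not depend on the subspace, up to isometry. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of the kernel $e^{-|v-v'|^2/2}$ on $L^2(\Gau_R^\perp)$. Define a measure $\nu_R$ on $(0,(2\pi)^{d/2}]$ by
\[
\int G\,d\nu_R=\sum_{l:\,\kappa_l>0}\int_{\R^d}G\big((2\pi)^{d/2}e^{-|\xi|^2/2}\kappa_l\big)\frac{d\xi}{(2\pi)^d}.
\]
The proof of Proposition \ref{trace} applies with masses in place of counts, so $\int t^r\,d\nu_R<\infty$ for every $r>0$. The feature covariances of $\Gau_R^\perp$ increase with $R$ and converge in norm. Hence each $\kappa_l$ increases to its value at $R=\infty$, and
\begin{equation}\label{cR}
c_R:=\int t^s\,d\nu_R\ \uparrow\ c_\infty\in(0,\infty).
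\end{equation}
Finally, put
\[
\hat w(t)=\int_0^t\tau w'(\tau)\,d\tau,\qquad A_w^R(x)=\frac12\int\hat w(p(x)t)\,d\nu_R(t).
\]
We extend each $u\in C^\infty(M)$ to $C_c^\infty(\R^n)$ by composing with the nearest point projection and multiplying by a fixed cutoff. On $M$, the gradient of this extension is tangential.

\begin{prop}\label{poly}
Let $w$ be a polynomial and $u\in C^\infty(M)$.

(i) $h^d\tr\hat w(\Kt_R)\to2\int_MA_w^R$.

(ii) If $u_N\to u$ uniformly on $\R^n$ with two derivatives, then $\E_w^R(u_N(\mathbf y))\to\int_MA_w^R|\nabla u|^2$.

(iii) If $R<\infty$ and $f\to f_\infty$ as in Proposition \ref{compact}, then $\E_w^R(f,u(\mathbf y))\to\int_MA_w^R\,\nabla f_\infty\cdot\nabla u$.
\end{prop}

\begin{proof}
By linearity, take $w(t)=t^k$ with $k\ge1$, so that $\hat w(t)=\frac k{k+1}t^{k+1}$. All indices lie in $I_R$. Let $\Pi_i$ be the projection onto $T_{x_i}M$, and set
\[
V_{ij}=m\Kt_{ij}(\Kt_R^k)_{ij},\qquad a_i=\sum_jV_{ij},\qquad\tau_{ij}=\frac{\Pi_i(y_j-y_i)}h,\qquad r_{ij}=1+\frac{|y_j-y_i|}h .
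\]
Then $\E_w^R(f,g)=(2Nh^2)^{-1}\sum V_{ij}(f_i-f_j)(g_i-g_j)$. Since $0\le V_{ij}\le T^{k-1}\K_{ij}/m$, (S1) gives
\begin{equation}\label{moments}
\max_i\sum_jV_{ij}r_{ij}^l\le C_l\qquad\text{for every }l .
\end{equation}

Consider a sequence of indices with $x_i\to x$ and $z_i\to z$. By (S1) and (S2), the measures $m^{-1}\sum_j\delta_{(y_j-x_i)/h}$ converge vaguely to $p(x)\,\mathrm{Leb}_{T_xM}\otimes\Gau_R^\perp$, and their mass on unit balls is uniformly bounded. We can therefore pass to the limit in
\[
a_i=m^{-k}\sum_{j_1,\dots,j_k}\K_{ij_1}\K_{j_1j_2}\cdots\K_{j_ki},
\]
and in the same sum weighted by a polynomial in $\tau_{ij_1}$.

The limit is $p(x)^k$ times a tangential and a normal integral. The tangential integrand is proportional to the density of $k+1$ independent standard Gaussian steps conditioned to sum to zero. The first step has mean zero and covariance $\frac k{k+1}$ times the identity. Thus, uniformly over indices with bounded $|z_i|$,
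\begin{equation}\label{bridge}
\sum_jV_{ij}\tau_{ij}\to0,\qquad\sum_jV_{ij}\tau_{ij}\tau_{ij}^T-\frac k{k+1}a_i\Pi_i\to0 .
\end{equation}
By Fourier inversion, the tangential integral equals $\int((2\pi)^{d/2}e^{-|\xi|^2/2})^{k+1}d\xi/(2\pi)^d$. The normal integral is bounded and continuous in $z$, and its integral against $\Gau$ over $\{|z|<R\}$ is $\sum_l\kappa_l^{k+1}$. By (S2) and \eqref{moments}, uniformly over patches,
\begin{equation}\label{dos}
\frac1{N\mu(B)}\sum_{x_i\in B}a_i-p(x_B)^k\int t^{k+1}\,d\nu_R\to0 .
\end{equation}
As $h^d\tr\Kt_R^{k+1}=N^{-1}\sum a_i$, this proves (i).

For (ii), when $|z_i|\le R'$ we have $(u_N(y_j)-u_N(y_i))/h=\nabla u(x_i)\cdot\tau_{ij}+o(1)r_{ij}^2$. By \eqref{moments}, the other indices $i$ contribute at most $C\,\Gau\{|z|>R'\}+o(1)$. Apply \eqref{bridge} and \eqref{dos}, and let $R'\to\infty$.

For (iii), let $g_i$ be the value of $\tilde f$ at the point of $M$ nearest to $y_i$, which is within $Ch$ of $x_i$. Proposition \ref{smooth} gives $N^{-1}\sum(f_i-g_i)^2\le C\Lambda^2h^2$. Taylor's formula and the definition of $H$ give
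\begin{align*}
(u(y_j)-u(y_i))/h&=\nabla u(x_i)\cdot\tau_{ij}+O(hr_{ij}^2),\\
(g_j-g_i)/h&=\nabla\tilde f(x_i)\cdot\tau_{ij}+O(\Lambda^{-1}H(x_i)r_{ij}^{d+2}).
\end{align*}
By the symmetry of $V$ and the first limit in \eqref{bridge},
\[
\E_w^R(f-g,u(\mathbf y))=-\frac1{Nh}\sum_i(f_i-g_i)\Big(\nabla u(x_i)\cdot\sum_jV_{ij}\tau_{ij}+O(h)\Big)\to0
\]
for fixed $\Lambda$. The function $\nabla\tilde f\cdot\nabla u$ oscillates by $O(H/\Lambda)$ on a patch. Hence \eqref{moments}, \eqref{bridge} and \eqref{dos} give
\[
\E_w^R(g,u(\mathbf y))=\int_MA_w^R\,\nabla\tilde f\cdot\nabla u+O(1/\Lambda)+o(1).
\]
Let $N\to\infty$, using the weak convergence of $\tilde f$, and then let $\Lambda\to\infty$.
\end{proof}

\subsection{Passage to the singular weights}
Polynomials cannot approximate $t^{s-1}$ near zero, where most eigenvalues of $\Kt$ lie. The Bernstein inequality shows that this part of the spectrum is negligible for bandlimited test functions.

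\begin{proof}[Proof of Theorem \ref{main}]
We now form $J_t$ from $\Kt$. It vanishes for $t\ge T$, and \eqref{bern} holds for $\Kt$ by homogeneity. By \eqref{layer},
\[
\E(f)=h^{d-2}\int_0^T(1-s)(t+\gamma/m)^{s-2}J_t(f)\,dt .
\]
Given $0<\delta<1$, choose a polynomial $w$ with
\[
(1-\delta)(1-s)(t+\delta)^{s-2}\le w'(t)\le(1-s)(t+\delta)^{s-2}\qquad\text{on }[0,T].
\]
Considering $t\le\sqrt\delta$ and $t>\sqrt\delta$ separately, and then integrating, we find $\varepsilon_\delta\to0$ such that on $(0,T]$
\begin{equation}\label{approx}
0\le(1-s)t^{s-2}-w'(t)\le\varepsilon_\delta t^{s/2-2},\qquad
0\le\frac{1-s}st^s-\hat w(t)\le\frac2s\varepsilon_\delta t^{s/2}.
\end{equation}
Hence $A_w^R\to\frac{1-s}{2s}c_Rp^s$ uniformly as $\delta\to0$. Proposition \ref{poly}(i), \eqref{tracebound} and \eqref{approx} also give
\begin{equation}\label{norm}
h^d\tr\Kt^s\to c_\infty\int_Mp^s .
\end{equation}
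Write $\E_\infty(v)=\frac{1-s}{2s}c_\infty\int_Mp^s|\nabla v|^2$.

\emph{Lower bound.} Let $f\to f_\infty$ with bounded energy. For large $N$ we have $\gamma/m\le\delta$. Delete the points outside $I_R$ by Proposition \ref{compare}(i), and apply \eqref{layer} to the remaining ones. Since $\E^R_w$ is nonnegative,
\[
\E(f)\ge\E_w^R(f)\ge2\E_w^R(f,u(\mathbf y))-\E_w^R(u(\mathbf y))
\]
for every smooth $u$. Apply Proposition \ref{poly}. Then let $u\to f_\infty$ in $H^1$, $\delta\to0$ and $R\to\infty$, in this order. By \eqref{cR}, $\liminf\E(f)\ge\E_\infty(f_\infty)$.

\emph{Upper bound.} Write the extension of $u\in C^\infty(M)$ as $\int\check u(\xi)e^{\mathrm i\xi\cdot y}d\xi$, and let $u_N$ be the same integral over $|\xi|\le1/h$. Since $\check u$ decays rapidly, $u_N\to u$ uniformly with two derivatives, and the signals $u_N(\mathbf y)$ converge to $u$. Consider the seminorm
\[
\mathcal S(f)=\Big(h^{d-2}\int_0^Tt^{s/2-2}J_t(f)\,dt\Big)^{1/2}.
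\]
Proposition \ref{bernstein} with $r=s/2$, together with \eqref{tracebound}, gives $\mathcal S(E_\xi)\le C|\xi|$ for $|\xi|\le1/h$. Thus $\mathcal S(u_N(\mathbf y))\le C\int|\check u(\xi)||\xi|\,d\xi$, independently of $N$ and $\delta$. By \eqref{approx},
\[
\E(u_N(\mathbf y))\le\E_w^\infty(u_N(\mathbf y))+C_u\varepsilon_\delta .
\]
Apply Proposition \ref{poly}(ii) and let $\delta\to0$. With the lower bound, this shows that $\E(u_N(\mathbf y))\to\E_\infty(u)$.

\emph{Spectrum.} We have $N^{-1}f^T\widehat\Lap f=\frac{2s}{1-s}\E(f)/(h^d\tr\Kt^s)$. By \eqref{norm}, both bounds hold for this form, with limit $\int q|\nabla v|^2$. The map $u\mapsto u_N(\mathbf y)$ is linear. By polarization, the forms and the inner products converge on every finite-dimensional space of smooth functions. The min--max principle gives $\limsup\theta_k(\widehat\Lap)\le\theta_k$.

By Proposition \ref{compact}, every subsequence has a further one on which the first $k$ orthonormal eigenvectors converge to orthonormal functions $v_1,\dots,v_k$. The lower bound on their span gives $\theta_k\le\liminf\theta_k(\widehat\Lap)$. The eigenvalues therefore converge, and $\int q|\nabla v_j|^2\le\theta_j$ for each $j$. By induction on $j$, $v_j$ is an eigenfunction with eigenvalue $\theta_j$. Since $v_k$ is continuous, convergence of $f$ to $v_k$ implies $\|f-v_k(\mathbf x)\|_N\to0$.
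\end{proof}

\section{Results}
We now compare \eqref{lap} with the standard constructions, and then apply Theorem \ref{main} to the output of \eqref{opt}.

\subsection{Comparison with Gaussian graph Laplacians}
The combinatorial Laplacian is $\Lap_0=\diag(\K\mathbf 1)-\K$. The usual normalized Laplacians have the form $\I-\mathbf P$, where
\begin{equation}\label{markov}
\mathbf P_{ij}=\frac{\K_{ij}b_j}{(\K b)_i},\qquad\frac1{(\K\mathbf 1)_i}\le b_i\le1 .
\end{equation}
This covers the random walk ($b=\mathbf 1$), the diffusion maps of \cite{CL} with exponent in $[0,1]$, and doubly stochastic scaling ($b_i(\K b)_i=1$). The unit diagonal of $\K$ is kept in all cases. Without noise, the usual scale of the low eigenvalues is $mh^2$ for $\Lap_0$ and $h^2$ for $\I-\mathbf P$ \cite{CL,GGHS}.

\begin{thm}\label{collapse}
Consider the model of Section \ref{model} with $e_i=0$, and let
\[
\eta=\min_{0\le r\le\sqrt\alpha}\ \big(r^2-\alpha+\rho^2(1-r)^2\big).
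\]
The following hold in probability for every fixed $k\ge2$.

(i) If $\eta+\alpha>2(1-\alpha)/d$, the $k$th smallest eigenvalue of $\Lap_0$ is $o(mh^2)$. Its eigenvectors are localized: $\|f\|_N=1$ implies $N^{-1}\sum|f_i|\to0$.

(ii) If $\eta>2(1-\alpha)/d$, the $k$th smallest eigenvalue of $\I-\mathbf P$ is $o(h^2)$, for every choice of $b$ in \eqref{markov}.
\end{thm}

\begin{proof}
A point of $M$ farthest from the origin is the unique, nondegenerate maximum of a linear function on $M$. By perturbation, every $x$ in a neighborhood $U$ of that point maximizes $\mathrm n(x)\cdot x'$ over $x'\in M$, for a continuous field of unit normals $\mathrm n(x)$. Fix a small $\varepsilon>0$, and call $i$ an outlier if $x_i\in U$ and $\mathrm n(x_i)\cdot z_i\ge(1-\varepsilon)\sqrt{2\log N}$. The number of outliers is binomial with mean tending to infinity. Each lies at distance at least $(1-\varepsilon)\sigma\sqrt{2\log N}$ from $M$.

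Condition on $(x_i,z_i)$ for one outlier. Points farther than $h\log N$ from $y_i$ contribute less than any power of $1/N$ to its degree. Group the other points by the integer part of $|z_j|$, written as $r\sqrt{2\log N}$. For bounded $r$, the expected number of them at level $r$ or above is at most $N^{\alpha-r^2+o(1)}$. By Markov's inequality, with conditional probability $1-o(1)$, the groups with $r>\sqrt\alpha+\varepsilon$ are empty and every other group has at most $N^{\alpha-r^2+\varepsilon}$ points. Within a group, $\K_{ij}\le N^{-\rho^2(1-\varepsilon-r)_+^2+o(1)}$. Thus
\begin{equation}\label{degree}
\sum_{j\ne i}\K_{ij}\le N^{-\eta+O(\varepsilon)} .
\end{equation}
The expected number of outliers violating \eqref{degree} is a vanishing fraction of the expected number of outliers. With probability tending to one, at least $k$ outliers therefore satisfy it.

On signals supported on these $k$ points, the Rayleigh quotient of $\Lap_0$ is at most $2N^{-\eta+O(\varepsilon)}$. The Rayleigh quotient of $\I-\mathbf P$ is
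\[
\frac{\frac12\sum_{i,j}b_ib_j\K_{ij}(f_i-f_j)^2}{\sum_ib_i(\K b)_if_i^2}.
\]
In case (ii), $b_i\ge1/2$ at these points, so this quotient is at most $4N^{-\eta+O(\varepsilon)}$. Since $h^2=N^{-2(1-\alpha)/d+o(1)}$, both eigenvalue claims follow from the min--max principle.

In case (i), the eigenvector satisfies $\D_R(f)\le C_Rf^T\Lap_0f/(Nmh^2)\to0$. By Proposition \ref{smooth} and the Poincar\'e inequality on $M$, it is within $o(1)$ of a constant on $I_R$. It is also orthogonal to $\mathbf 1$, and $N^{-1}\sum_{i\notin I_R}|f_i|\le\Gau\{|z|\ge R\}^{1/2}+o(1)$. Hence $N^{-1}\sum_i|f_i|\le2\,\Gau\{|z|\ge R\}^{1/2}+o(1)$. Let $R\to\infty$.
\end{proof}

When $h=N^{-o(1)}$, the combinatorial Laplacian thus fails for every $\rho>0$, while \eqref{lap} converges for every $\rho$. There are also regimes in which all the Laplacians of Theorem \ref{collapse} fail and \eqref{threshold} still holds. For any $d$ and $s$, take $\rho^2(1-\sqrt\alpha)^2=(1-s)/4$ with $\alpha$ close to $1$; then $\eta=(1-s)/4$. For a concrete example, take the nuclear norm, $d=2$, $\alpha=0.81$ and $\sigma=5h$. Condition \eqref{threshold} reads $0.5<0.595$, while $\eta=0.25>0.19=2(1-\alpha)/d$.

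\subsection{The Laplacian of the denoised points}
The algorithm of \cite{PJ} recomputes the Laplacian as the points move. The minimizer of \eqref{opt} is no longer an independent sample, but the errors $e_i$ in Theorem \ref{main} accommodate it.

\begin{prop}\label{denoised}
In the model of Section \ref{model}, suppose that $\sigma\sqrt{\log N}=o(h)$ and $0\le\lambda=o(h^2\sqrt m)$. Then every global minimizer of \eqref{opt} satisfies $\max_i|x_i^*-x_i|=o(h)$ in probability. The conclusions of Theorem \ref{main} hold for the Laplacian built from $\mathbf X^*$, for any $0<\gamma\le1$.
\end{prop}

\begin{proof}
By (S1), $\max|y_i-x_i|=o(h)$. Fix $0<\varepsilon<1$ and an index $i$, and let $S=\{j:|y_j-y_i|\le\varepsilon h\}$. By (S2), $|S|\ge c_\varepsilon m$, uniformly in $i$. Compare $\mathbf X^*$ with the cloud in which $x_j^*$ is reset to $y_j$ for $j\in S$. The nuclear norm is subadditive and does not increase when columns are deleted. By Proposition \ref{trace},
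\[
\sum_{j\in S}|x_j^*-y_j|^2\le\lambda\|\Phi(\mathbf Y_S)\|_*\le C\lambda|S|^{1/2}=o(h^2|S|).
\]
Hence $|x_j^*-y_i|\le2\varepsilon h$ on a subset $S'$ with $|S'|\ge|S|/2$. Let $\K$ now be the kernel matrix of $\mathbf X^*$. We have
\[
\sum_{j\in S'}(\K^{1/2})_{jj}\le\|\Phi(\mathbf X^*_{S'})\|_*\le C|S'|^{1/2},
\]
so some $j\in S'$ has $(\K^{1/2})_{jj}\le C_\varepsilon/\sqrt m$.

Move $x_i^*$ to $x_j^*$. The new nuclear norm is at most that of $\Phi(\mathbf X^*)$ with column $j$ repeated. This equals $\|\K^{1/2}\mathbf B\|_*$, where $\mathbf B$ is the identity with its $j$th diagonal entry changed to $\sqrt2$. Moreover,
\[
\|\K^{1/2}\mathbf B\|_*\le\tfrac12\big(\|\K^{1/4}\|_F^2+\|\K^{1/4}\mathbf B\|_F^2\big)=\tr\K^{1/2}+\tfrac12(\K^{1/2})_{jj}.
\]
Minimality gives $|x_i^*-y_i|^2\le4\varepsilon^2h^2+C_\varepsilon\lambda/\sqrt m$. As $\varepsilon$ is arbitrary, the first claim follows. For the second, apply Theorem \ref{main} with $\sigma=0$ and $e_i=x_i^*-x_i$.
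\end{proof}

\section{Conclusion}
Under the conditions of Theorem \ref{main}, the signed Laplacian of kernel low-rank recovery is a consistent discretization of a weighted Laplace--Beltrami operator, even without regularization of the kernel matrix. The negative matrix power strengthens the connections of outlying points. This preserves the spectrum in noise regimes where the standard Laplacians of the same kernel matrix fail.

The results are asymptotic, with fixed ambient dimension and noise that shrinks with the kernel width. We have not obtained a convergence rate or shown that \eqref{threshold} is sharp. The comparison does not cover graphs with adaptive widths or a deleted diagonal, and Proposition \ref{denoised} concerns global minimizers rather than the iterates of the algorithm.

\end{document}
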